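\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\V}{{\mathcal V}}

\title{Convergence of quorum-sensing networks\\ with almost contracting nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical nodes coupled through a shared dynamic medium are known to synchronize if each node, viewed as a system driven by the medium, is contracting. This excludes nodes with saddles, such as weakly forced limit-cycle oscillators. We assume instead that, for each signal of the medium, every node trajectory approaches one of boundedly many uniformly hyperbolic responses, only one of which is stable. Contraction is the case with no unstable response. If the network vector field has bounded first and second derivatives, then from almost every initial condition all but at most $K$ nodes synchronize exponentially. The number $K$ is explicit and depends on the population size only through the Lipschitz constant. The medium need not be stable or have small gain. Suppose in addition that the coupling is of mean-field type, and that the unstable responses depend continuously on the signal and repel faster than perturbations grow in the synchronized regime. Then in every sufficiently large population all nodes synchronize, outside a set of initial conditions of Hausdorff codimension at least one. Examples show that the derivative bounds, the lower bound on the population size and the strict inequality between the rates cannot be dropped.
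\end{abstract}

\section{Introduction}

Cells in a culture often coordinate by secreting a chemical into their surroundings and reacting to its concentration. Bacterial quorum sensing is the best known case \citep{MB01}, and the same architecture appears in models of synthetic genetic clocks and of other oscillator populations \citep{GES04,Kat08,SBM12}. With $N$ identical nodes $x_i\in\R^n$ and a medium $z\in\R^d$, a general model is
\begin{equation}\label{net}
\begin{array}{ll}
\dot x_i=f(x_i,z,t), & \quad i=1,\ldots,N,\\
\dot z=g\left(z,\Psi(x_1,\ldots,x_N),t\right).
\end{array}
\end{equation}
All the nodes solve one \emph{virtual system}
\begin{equation}\label{virt}
\dot y=f(y,v(t),t)
\end{equation}
with the input $v=z$. Using this observation and partial contraction \citep{LS98,WS05}, \citet[Theorem 4]{RS10} proved that the nodes converge exponentially to each other whenever (\ref{virt}) is contracting for every input.

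Later work added symmetries \citep{RS11}, network criteria in general norms \citep{AS14}, Finsler metrics \citep{FS14} and necessary conditions \citep{AJT18}. These criteria give convergence from every point of the region where they hold, so that region cannot contain a saddle together with a sink. Yet a limit-cycle oscillator locked to a weak signal has a stable phase, an unstable phase and a source inside its cycle. For such nodes one can only hope for convergence from almost every initial condition.

For a single system with a prescribed input, almost global convergence has been studied by \citet{Ang04} and \citet{AP11}, and for driven neural networks by \citet{CALP20}. Cascades are treated by \citet{WKK23}. These results do not carry over to (\ref{net}). The exceptional set of a node depends on the whole future of $z$, which depends on the nodes, and the medium can act as a controller that holds nodes on a saddle. The closest closed-loop result known to us is due to \citet{EM14}. For $N\neq3$ identical sinusoidally coupled phase oscillators, they show that on any attractor at most one oscillator is out of synchrony. Their argument depends on the M\"obius symmetry of that model.

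This paper extends the theorem of Russo and Slotine to general nodes with saddles. Section~\ref{sec:tools} defines \emph{almost contracting} nodes, which have one stable and boundedly many unstable hyperbolic responses to each input. It also gives a test, in which the contraction metric is allowed to be indefinite. In Section~\ref{sec:main} we assume that (\ref{net}) has bounded first and second derivatives. We prove that the initial conditions for which $k$ nodes miss the stable response have codimension at least $k-K$, where $K$ involves $N$ only through the Lipschitz constant. Section~\ref{sec:N} treats mean-field coupling. Under a continuity condition and a comparison of growth rates, \emph{all} nodes of a large enough population synchronize from almost every initial condition. Section~\ref{sec:ex} applies the results to forced oscillators and tests the hypotheses on counterexamples.

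Our tools are exponential dichotomies \citep{Cop78}, classical invariant cones, and a covering argument. The last of these compares expansion with the number of distinguishable histories, an idea familiar from data-rate theorems \citep{NEMM04} and from entropy bounds for Lebesgue-typical orbits \citep{Bur20}. The step specific to quorum sensing is Lemma~\ref{lem:sample}. It shows that, once the nodes have clustered, the feedback loop can be cut by recording a number of samples that does not grow with the number of nodes.

\section{Contraction and dichotomy tools}\label{sec:tools}

\subsection{Basic results}

We use the Euclidean norm on $\R^n$ and $\R^d$. The norm of a stack of such vectors is the largest norm of its blocks. The functions $f$, $g$, $\Psi$ are smooth, and $\Psi$ may take values in any Euclidean space.

Let $\Phi(t,s)$ be the transition matrix of $\dot\xi=A(t)\xi$. This system has an \emph{exponential dichotomy} on an interval, with constant $C\ge1$ and rates $0<\lambda\le\nu$, if there are complementary projections $P^s(t)$, $P^u(t)$, invariant under $\Phi$, such that
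\[
\norm{\Phi(t,s)P^s(s)}\le Ce^{-\lambda(t-s)},\qquad
\norm{\Phi(s,t)P^u(t)}\le Ce^{-\nu(t-s)}\qquad(t\ge s).
\]
Suppose that $\dot\xi=A(t)\xi+h(t)$ on $[t_1,t_2]$. Integrating the stable part from $t_1$ and the unstable part from $t_2$ gives
\begin{equation}\label{green}
\begin{split}
\abs{\xi(t)}\le{}& Ce^{-\lambda(t-t_1)}\abs{P^s\xi(t_1)}+Ce^{-\lambda(t_2-t)}\abs{\xi(t_2)}\\
&+C\int_{t_1}^{t_2}e^{-\lambda\abs{t-s}}\abs{h(s)}\,ds .
\end{split}
\end{equation}

\subsection{Almost contraction}

Fix closed convex sets $X\subset\R^n$ and $Z\subset\R^d$ with nonempty interior, possibly the whole spaces. Let $\V$ be a set of continuous inputs $v:[0,\infty)\to Z$.

\begin{Definition}\label{def}
The function $f$ is \emph{almost contracting} on $\V$ if there are constants $m,C,\lambda,\nu$ with the following property. For each $v\in\V$ there are a time $t_v\ge 0$ and solutions $y^v_\ell:[t_v,\infty)\to X$ of (\ref{virt}), called \emph{responses} and indexed by a subset of $\{0,\ldots,m\}$, such that:
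\begin{itemize}
\item[(A1)] every solution $y:[0,\infty)\to X$ of (\ref{virt}) satisfies $\abs{y(t)-y^v_\ell(t)}=O(e^{-\lambda t})$ for some $\ell$;
\item[(A2)] the linearization of (\ref{virt}) along $y_\ell^v$ has an exponential dichotomy on $[t_v,\infty)$ with constant $C$ and rates $\lambda,\nu$, and $P^u=0$ if and only if $\ell=0$.
\end{itemize}
The unstable responses are \emph{continuous} if, in addition:
\begin{itemize}
\item[(A3)] for every $\varepsilon>0$ there are $\eta,T_0>0$ such that $|y^v_\ell(t)-y^{v'}_\ell(t)|\le\varepsilon$ whenever $\ell\ge1$, both responses are defined on $[t-T_0,t+T_0]$, and $\abs{v-v'}\le\eta$ on that interval.
\end{itemize}
\end{Definition}

A contracting $f$ satisfies all three conditions with $m=0$, any solution serving as $y_0^v$.

\subsection{A test with indefinite metrics}

The definition can be checked by imposing the usual contraction inequality on a few regions, without asking the metric to be positive. Such indefinite forms are classical for dichotomies \citep[Lecture 7]{Cop78} and also underlie dominance analysis \citep{FS19}. The following statement is proved in the Appendix.

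\begin{Proposition}\label{prop}
Let $Z_0\subset Z$ be convex, and let $\V$ consist of the continuous inputs that eventually stay in $Z_0$. Suppose that $f$ and its first derivatives in $(x,z)$ are bounded on $X\times Z_0\times[0,\infty)$. Let $U_0,\ldots,U_m\subset X$ be compact sets, each convex in some smooth chart. Assume that:
\begin{enumerate}
\item for each $v\in\V$, every solution of (\ref{virt}) in $X$ eventually stays in one $U_\ell$;
\item in the chart of $U_\ell$, the Jacobian $J=\partial f/\partial x$ satisfies
\[
Q_\ell J+J^TQ_\ell\preceq-I\quad\text{on } U_\ell\times Z_0\times[0,\infty)
\]
for a constant symmetric matrix $Q_\ell$;
\item $Q_0$ is positive definite, and every other $Q_\ell$ has a negative eigenvalue.
\end{enumerate}
Then (A1)--(A3) hold with $\lambda=\nu=\min_\ell 1/(2\norm{Q_\ell})$.
\end{Proposition}

\section{Main results}\label{sec:main}

\subsection{The model and its exceptional sets}

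Write (\ref{net}) as $\dot Y=F(Y,t)$, where $Y=(x_1,\ldots,x_N,z)$ has dimension $D=Nn+d$. We consider solutions in $\Omega=X^N\times Z$.

Let $f$ be almost contracting on $\V$, and take a solution whose medium trajectory $z(\cdot)$ belongs to $\V$. Node $i$ \emph{conforms} if $\abs{x_i(t)-y_0^z(t)}=O(e^{-\lambda t})$. Otherwise it \emph{dissents}. Conforming nodes converge to each other exponentially. Let $E_k$ be the set of initial conditions in $\Omega$ for which $z(\cdot)\in\V$ and at least $k$ nodes dissent.

When $m=0$, condition (A1) says that $E_1$ is empty, whatever the medium. This is the theorem of \citet{RS10}. When $m\geq1$ the set $E_1$ is in general nonempty, and we need one assumption on the network:
\begin{itemize}
\item[(S)] $\Omega$ is forward invariant, and on $\Omega\times[0,\infty)$ we have $\norm{\partial F/\partial Y}\le L$ and $\partial^2F/\partial Y^2$ is bounded.
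\end{itemize}

\subsection{Convergence analysis}

\begin{Theorem}\label{thm:K}
Let $f$ be almost contracting on $\V$ and let (S) hold. Put
\[
p=(m+1)n+d,\qquad \kappa=\lceil L/\lambda\rceil,\qquad K=230\,p\,\kappa^5 .
\]
Then the Hausdorff dimension of $E_k$ satisfies
\[
\dim_H E_k\le D-k+K,\qquad 1\le k\le N .
\]
In particular, if all medium trajectories belong to $\V$, then from almost every initial condition in $\Omega$ at least $N-K$ nodes converge exponentially to each other.
\end{Theorem}

\begin{proof}
Given an integer $R\ge1$ and labels $\ell(1),\ldots,\ell(N)\in\{0,\ldots,m\}$, let $E$ be the set of initial conditions in $\Omega$ with $\abs{Y(0)}\le R$, $z\in\V$, $t_z\le R$ and
\begin{equation}\label{piece}
|x_i(t)-y^z_{\ell(i)}(t)|\le Re^{-\lambda t}\qquad\text{for all } i \text{ and all } t\ge R .
\end{equation}
We call $E$ a \emph{piece}. By (A1), $E_k$ is covered by countably many pieces with at least $k$ nonzero labels, so it suffices to bound the dimension of one of them. We may assume $k>K$. Rescale time so that $\lambda=1$ and $L\le\kappa$.

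For each label in use, choose one node with that label as its \emph{leader}. Let $\Pi Y$ be the stack of the leaders and the medium, which has dimension at most $p$. Let $\Gamma Y$ be the stack of the differences between the other nodes and their leaders. Then $(\Pi,\Gamma)$ is a linear coordinate system, with
\[
\abs{Y}\le\abs{\Pi Y}+\abs{\Gamma Y},\qquad \abs{\Gamma Y}\le2\abs{Y}.
\]
For a trajectory $Y$ starting in $E$, let $A(t)$ be block diagonal, with the block $\partial_xf(y^z_{\ell(i)},z,t)$ for each non-leader $i$. By (A2) it has a dichotomy on $[R,\infty)$ with constant $C$, and $P^u$ has rank at least $k-m$.

A \emph{perturbation} $\Delta$ along $Y$ is either a difference $Y'-Y$, with $Y'$ also starting in $E$, or a solution of the variational equation along $Y$. In both cases $|\dot\Delta|\le\kappa\abs{\Delta}$.

Let $\tau$ be large, and write $\theta=e^{-\tau}$ and $\Delta_j=\Delta(j\tau)$. Define the integers
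\[
a=\kappa+2,\qquad c=(\kappa+1)a,\qquad b_1=2c,\qquad b_2=b_1+4\kappa c .
\]
Lemma~\ref{lem:sample} in the Appendix gives the following estimate for $b\in\{b_1,b_2\}$ and all large $\tau$, uniformly on $E$. If $\abs{\Pi\Delta_j}\le r$ for $a\le j\le b$, then
\begin{equation}\label{sample}
\abs{\Delta_j}\le4C\left(\theta^{j-a}\abs{P^s\Gamma\Delta_a}+\theta^{b-j}\abs{\Gamma\Delta_b}+r\right),\qquad a\le j\le b .
\end{equation}
Fix $Y(0)\in E$. Below, implied constants may depend on $E$ and on the network, but not on $\tau$ or $Y(0)$.

\emph{Step 1: many directions expand.} Let $\mathcal L$ be the transition matrix of the variational equation along $Y$ from time $0$ to time $b_1\tau$. Let $W$ be the space of initial vectors $\Delta(0)$ whose variational solution satisfies
\[
P^s\Gamma\Delta_a=0,\qquad \Pi\Delta_j=0\quad(a\le j\le b_1).
\]
The two conditions at $j=a$ leave a space whose dimension is the rank of $P^u$. Each later $j$ removes at most $p$ dimensions. Hence
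\[
\dim W\ge q:=k-m-2pc .
\]
For $\Delta(0)\in W$, apply (\ref{sample}) with $b=b_1$, $r=0$ and $j=a$ to obtain
\[
\theta^{\kappa a}\abs{\Delta(0)}\le\abs{\Delta_a}\le8C\theta^{b_1-a}\abs{\mathcal L\Delta(0)} .
\]
Since $b_1-a-\kappa a=c$, the min-max principle shows that $\mathcal L$ has at least $q$ singular values bounded below by a constant multiple of $\theta^{-c}$.

\emph{Step 2: few histories can be distinguished.} Put $\rho=\theta^{4\kappa c}$, and let $B$ be the set of points of $E$ within distance $\rho$ of $Y(0)$. For $Y'(0)\in B$, the vector $\Pi Y'(j\tau)$ lies in the ball of radius $\rho\theta^{-\kappa j}$ about $\Pi Y(j\tau)$. Divide that ball into $O(\theta^{-p\kappa j})$ cells of diameter at most $\rho$. Place two points of $B$ in the same class if they visit the same cell for every $j$ with $a\le j\le b_2$. There are $O(\theta^{-H})$ classes, where $H=p\kappa b_2^2$.

Let $Y'$, $Y''$ start in the same class and put $\Delta=Y''-Y'$, a perturbation along $Y'$. We have $\abs{P^s\Gamma\Delta_a}\le4C\rho\theta^{-\kappa a}$, and (\ref{piece}) gives $\abs{\Gamma\Delta_{b_2}}\le4R$. Apply (\ref{sample}) with $b=b_2$, $r=\rho$ and $j=b_1$. Since $\theta^{b_2-b_1}=\rho$,
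\begin{equation}\label{class}
\abs{Y''(b_1\tau)-Y'(b_1\tau)}=O(\rho).
\end{equation}

\emph{Step 3: covering.} By the bound on second derivatives and Gronwall's inequality, every $Y'(0)\in B$ satisfies
\[
\abs{Y'(b_1\tau)-Y(b_1\tau)-\mathcal L\left(Y'(0)-Y(0)\right)}=O(\rho^2\theta^{-2\kappa b_1})=O(\rho).
\]
With (\ref{class}), this shows that the image of each class under $\mathcal L$ has diameter $O(\rho)$. By Step 1, each class therefore lies in a rectangular box with $q$ sides of length $O(\rho\theta^c)$ and the remaining sides of length $O(\rho)$. Put
\[
\rho'=\rho\theta^c=\rho^{1+1/(4\kappa)} .
\]
Then $B$ is covered by $O(\theta^{-c(D-q)-H})$ balls of radius $\rho'$ centred in $E$.

Because $c\le6\kappa^2$ and $b_2\le6\kappa c$,
\[
m+2pc+H/c\le p+12p\kappa^2+216p\kappa^5\le K .
\]
The number of balls is thus at most $C_1(\rho/\rho')^{D_*}$, where $D_*=D-k+K$. The constant $C_1$ is the same for all centres in $E$ and all small $\rho$.

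Start from a finite cover of the bounded set $E$ by balls of a small radius $\rho_0$ centred in $E$, and repeat the construction with $\rho_{j+1}=\rho_j^{1+1/(4\kappa)}$. After $j$ rounds $E$ is covered by $O(C_1^j\rho_j^{-D_*})$ balls of radius $\rho_j$. Since $\rho_j$ decreases doubly exponentially, $C_1^j\rho_j^\varepsilon\to0$ for every $\varepsilon>0$. Hence $\dim_HE\le D_*$.

Finally, $E_{K+1}$ is empty or has dimension at most $D-1$, which gives the last assertion.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item The medium may be time-varying or chaotic, and it may expand much faster than the saddles do. The function $\Psi$ need not be symmetric.
\item $K$ is independent of $N$ whenever $L$ is, as for the mean-field coupling of the next section. For unnormalized sums $L$ typically grows with $N$, and the bound may be vacuous.
\item The proof uses neither (A3) nor the uniqueness of the stable response. If several of the responses are stable, the same estimate holds with $k$ counting the nodes that approach none of the stable ones.
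\end{itemize}

\section{Complete synchronization as $N$ increases}\label{sec:N}

A bounded number of dissenters has little influence on a medium that senses an average. We now use this to remove them altogether. Assume the following:
\begin{itemize}
\item[(M)] $\Psi=\frac1N\sum_i\psi(x_i)$, where $f,g,\psi,X,Z$ do not depend on $N$. The set $X^N\times Z$ is forward invariant for every $N$, and $\psi$ is bounded on $X$. The first and second derivatives of $f,g,\psi$ in their arguments other than $t$ are bounded for $x\in X$, $z\in Z$, $\Psi$ in the convex hull of $\psi(X)$, and $t\ge0$.
\end{itemize}
Then (S) holds with
\[
L=\max\left\{\sup\norm{\partial_xf}+\sup\norm{\partial_zf},\ \sup\norm{\partial_zg}+\sup\norm{\partial_\Psi g}\,\sup\norm{\partial_x\psi}\right\},
\]
so $K$ does not depend on $N$. A synchronized population obeys
\begin{equation}\label{sync}
\dot x=f(x,z,t),\qquad \dot z=g(z,\psi(x),t).
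\end{equation}
We say that the \emph{synchronized regime has growth rate at most $\Lambda$} if there is a constant $C'$ with the following property. For each $v\in\V$ and each $s\ge t_v$, consider the solution of (\ref{sync}) that starts at time $s$ from $(y^v_0(s),v(s))$. Its variational transition matrix from $s$ to any $t\geq s$ has norm at most $C'e^{\Lambda(t-s)}$.

\begin{Theorem}\label{thm:N}
Assume (A1)--(A3) and (M). Suppose that the synchronized regime has growth rate at most $\Lambda$, with $\Lambda<\nu$. Then there is $N^*$ such that
\[
\dim_HE_1\le D-1\qquad\text{for every } N\ge N^* .
\]
In particular, if $N\geq N^*$ and all medium trajectories belong to $\V$, then all nodes converge exponentially to each other from almost every initial condition in $\Omega$.
\end{Theorem}

\begin{proof}
Take $N>K$. Theorem~\ref{thm:K} gives $\dim_HE_{K+1}\le D-1$. It remains to treat a piece $E$, as in (\ref{piece}), with exactly $k$ nonzero labels, where $1\le k\le K$. We may assume $\Lambda\ge0$ and $C'=C$. Fix $\tau$ such that
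\[
C^{-1}e^{\nu\tau}\ge3\beta,\qquad\text{where }\beta=4Ce^{\Lambda\tau}.
\]
Let $\delta\in(0,1)$ be a small number to be fixed below, and let $N\ge1/\delta$. Choose $T\ge R$ with $Re^{-\lambda T}\le\delta/4$. In this proof, implied constants do not depend on $N$, $\delta$, $E$ or time.

Let $Y$, $Y'$ start in $E$ and write $\Delta=Y'-Y=(\xi,w)$. Here $\xi$ collects the $k$ nodes with nonzero labels, and $w$ collects the other nodes and the medium. At all times,
\begin{equation}\label{crude}
|\dot\Delta|\le L\abs{\Delta},\qquad \abs{\dot w}\le L\abs{w}+\frac{LK}{N}\abs{\xi} .
\end{equation}

\emph{Step 1: one time step.} Suppose that $t\ge T$ and $\abs{\Delta(t)}\le\delta$, and work on $[t,t+\tau]$. By (\ref{crude}), on this interval
\[
\abs{\Delta}=O(\delta),\qquad \abs{\xi}=O(\abs{\xi(t)}+\abs{w(t)}),\qquad \abs{w}=O(\abs{w(t)}+\abs{\xi(t)}/N).
\]
Along $Y$ we have $\Psi=\psi(y_0^z)+O(\delta)$, by (\ref{piece}) and because $k/N=O(\delta)$. So $(y_0^z,z)$ stays within $O(\delta)$ of the solution of (\ref{sync}) that starts from the same point at time $t$. Let $\mathcal A$ be the Jacobian of (\ref{sync}) along that solution.

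Put $A_\ell=\partial_xf(y^z_\ell,z,\cdot)$, and let $\bar w$ be the mean of $\Delta x_i$ over the nodes with label $0$. The mean value theorem gives
\begin{align*}
\dot\xi_i&=A_{\ell(i)}\,\xi_i+O(\delta\abs{\xi}+\abs{w}) &&(\ell(i)\ne0),\\
\tfrac{d}{dt}(\bar w,\Delta z)&=\mathcal A\,(\bar w,\Delta z)+O(\delta\abs{w}+\abs{\xi}/N),\\
\tfrac{d}{dt}(\Delta x_i-\bar w)&=A_0\,(\Delta x_i-\bar w)+O(\delta\abs{w}) &&(\ell(i)=0).
\end{align*}
Let $\Phi$, $P^s$, $P^u$ refer to the block diagonal system formed by the $A_{\ell(i)}$ with $\ell(i)\neq0$. Mark values at $t+\tau$ by a plus sign, and leave values at $t$ unmarked. Variation of constants, the growth hypothesis and (A2) yield
\begin{equation}\label{step}
\begin{split}
\xi^+&=\Phi(t+\tau,t)\,\xi+O(\delta\abs{\xi}+\abs{w}),\\
\abs{w^+}&\le\left(3Ce^{\Lambda\tau}+O(\delta)\right)\abs{w}+O(\abs{\xi}/N).
\end{split}
\end{equation}

\emph{Step 2: an invariant cone.} Write $u=\abs{P^u\xi}$ and consider
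\[
\mathcal C(t)=\left\{(\xi,w):\ \abs{P^s\xi}\le u,\ \ \abs{w}\le N^{-1/2}u\right\}.
\]
Suppose that, in the setting of Step 1, $\Delta(t)\in\mathcal C(t)$. Then $\abs{\xi}\le2u$. As $N^{-1/2}\le\sqrt\delta$, (\ref{step}) gives
\begin{gather*}
u^+\ge(3\beta-O(\sqrt\delta))\,u,\qquad \abs{P^s\xi^+}\le(C+O(\sqrt\delta))\,u,\\
\abs{w^+}\le(\beta+O(\sqrt\delta))\,N^{-1/2}u .
\end{gather*}
Fix $\delta$ so small that the first coefficient is at least $2\beta$ and the other two are at most $2\beta$. Then $\Delta^+\in\mathcal C(t+\tau)$ and $u^+\ge2u$.

\emph{Step 3: the cone contains no nearby point of the piece.} Take $\eta$ and $T_0$ from (A3) with $\varepsilon=\delta/4$. Suppose that
\begin{equation}\label{forbid}
\Delta(T)\in\mathcal C(T),\qquad 0<\abs{\Delta(T)}\le\delta e^{-LT_0}.
\end{equation}
By Step 2 and the inequality $u\le C\abs{\Delta}$, there is a first time $t^*$ of the form $T+j\tau$ with $\abs{\Delta(t^*)}>\delta$. By (\ref{crude}), $t^*>T+T_0$.

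At each time $T+j\tau\le t^*$, the vector $\Delta$ lies in the cone and has norm at most $\delta e^{L\tau}$. So $\abs{w}\le C\delta e^{L\tau}N^{-1/2}$ at these times. Applying (\ref{crude}) over intervals of length at most $\max\{\tau,T_0\}$, we obtain
\[
\abs{w}\le M_1N^{-1/2}\qquad\text{on }[T,\,t^*+T_0],
\]
with $M_1$ independent of $N$ and $E$.

Choose $N^*>\max\{K,1/\delta\}$ with $M_1/\sqrt{N^*}\le\min\{\eta,\delta\}$. For $N\geq N^*$ the two medium trajectories differ by at most $\eta$ on $[t^*-T_0,t^*+T_0]$. By (A3), their unstable responses differ by at most $\delta/4$ at $t^*$. By (\ref{piece}), each node is within $\delta/4$ of its response. Hence $\abs{\xi(t^*)}\le3\delta/4$. Also $\abs{w(t^*)}\le\delta$, which contradicts the choice of $t^*$. So (\ref{forbid}) is impossible.

\emph{Step 4: dimension.} Let $E(T)$ be the image of $E$ at time $T$. Since $P^u\ne0$, the symmetric cone $\mathcal C(T)$ has nonempty interior. By Step 3, every point of $E(T)$ is the vertex of an open double cone that contains no other point of $E(T)$ within distance $\delta e^{-LT_0}$.

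Shrink these cones to circular ones with rational axis and aperture. Split $E(T)$ into countably many sets of diameter less than $\delta e^{-LT_0}$, on each of which the cone is the same. Each set is a Lipschitz graph over part of the hyperplane orthogonal to the axis, so $\dim_HE(T)\le D-1$. The flow from $0$ to $T$ is bi-Lipschitz on $\Omega$, and so $\dim_HE\le D-1$.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item The growth condition involves a system of dimension $n+d$ only. Nothing is assumed about the stability of regimes in which the population is split, and the loop gain may be large.
\item Suppose that (\ref{sync}) is autonomous and that the points $(y_0^v(s),v(s))$ lie in a compact forward invariant set $U$. Then $\Lambda$ can be any number larger than the supremum of the Lyapunov exponents of invariant measures on $U$ \citep{Sch98}. So $\Lambda<\nu$ is automatic if no such exponent is positive, for instance if every solution in $U$ tends to a linearly stable equilibrium or limit cycle.
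\end{itemize}

\section{Examples}\label{sec:ex}

\subsection{Limit-cycle oscillators in a forced medium}

Consider Stuart--Landau oscillators in a medium forced at their natural frequency. In the rotating frame, with $x_i,z\in\mathbb C$, we take
\begin{equation}\label{SL}
\dot x_i=(1-\abs{x_i}^2)x_i+z,\qquad \dot z=-z+0.15+\frac1N\sum_{j=1}^N\psi(x_j).
\end{equation}
Here $\psi$ is any smooth function with $\sup\abs{\psi}<0.05$, however steep. Put $X=\{\abs{x}\le2\}$ and $Z=\{\abs{z-0.15}\le0.05\}$. Then (M) holds and every trajectory enters $\Omega$. The node is not contracting in any metric, because the constant input $0.15$ gives it three equilibria.

We check Proposition~\ref{prop} with $Z_0=Z$. Write $y=re^{i\varphi}$ and $v=\abs{v}e^{i\phi}$, so that $0.1\le\abs{v}\le0.2$ and $\abs{\phi}\le\arcsin\frac13<\frac\pi8$. The virtual system is
\[
\dot r=r-r^3+\abs{v}\cos(\varphi-\phi),\qquad \dot\varphi=-\frac{\abs{v}}{r}\sin(\varphi-\phi).
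\]

{\bf Condition 1.} We have $\dot r\ge0.08$ for $0.5\le r\le0.8$, and $\dot r\le-0.03$ for $r\ge1.1$. So a solution either stays in $U_2=\{r\le0.5\}$ or ends in the annulus $0.8\le r\le1.1$. In the annulus, $\abs{\varphi}$ decreases at a rate bounded away from zero while $\frac\pi8\le\abs{\varphi}\le\frac{7\pi}8$. The solution therefore ends in one of the polar rectangles $U_0$ and $U_1$, the parts of the annulus where $\abs{\varphi}\le\frac\pi8$ and $\abs{\varphi-\pi}\le\frac\pi8$.

{\bf Conditions 2 and 3.} On $U_2$ the Cartesian Jacobian is symmetric with eigenvalues at least $\frac14$, so $Q_2=-2I$ works. On $U_0$ and $U_1$, the Jacobian in polar coordinates satisfies
\[
J_{11}\le-0.92,\qquad \abs{J_{12}}+\abs{J_{21}}\le0.37,\qquad \abs{J_{22}}\ge0.06,
\]
with $J_{22}<0$ on $U_0$ and $J_{22}>0$ on $U_1$. Since $4\cdot0.92\cdot0.06>0.37^2$, we can take for $Q_0$ and $Q_1$ large multiples of $\mathrm{diag}(1,1)$ and $\mathrm{diag}(1,-1)$.

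By Theorem~\ref{thm:K}, for every such $\psi$, all but a number of oscillators bounded independently of $N$ synchronize from almost every initial condition. Suppose further that the derivative of $\psi$ is small enough on $U_0$. On the invariant set $U_0\times Z$, system (\ref{sync}) is then a small perturbation of a hierarchy of contracting systems, so we may take $\Lambda=0$. By Theorem~\ref{thm:N}, every large enough population synchronizes completely from almost every initial condition, however steep $\psi$ is away from $U_0$.

\subsection{Media that hold nodes on a saddle}

The remaining examples show that the hypotheses on the medium are needed. They share one planar node. In polar coordinates on $X=\{r\le2\}$, with a scalar input $\abs{v}\le\frac12$, let
\begin{equation}\label{node}
\dot r=r(1-r^2),\qquad \dot\varphi=\chi(r)\left(\sigma(\varphi)+r^2v\right).
\end{equation}
The smooth function $\chi$ vanishes for $r\le\frac14$ and equals $1$ for $r\ge\frac12$. The smooth $2\pi$-periodic function $\sigma$ equals $\varphi$ on $[-1,1]$, equals $\pi-\varphi$ on $[\pi-1,\pi+1]$, and has $\abs{\sigma}\ge1$ on the rest of the circle.

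The responses are the origin, where the linearization is $\dot x=x$, and two solutions on $r=1$:
\[
\varphi=\pi+\int_0^te^{s-t}v(s)\,ds\quad\text{(stable)},\qquad
\varphi=-\int_t^\infty e^{t-s}v(s)\,ds\quad\text{(saddle)}.
\]
Along these two the Jacobian is triangular, with diagonal $(-2,-1)$ and $(-2,1)$ respectively. Every nonzero solution has $r=1+O(e^{-2t})$, and its angle ends in $[-1,1]$ or in $[\pi-1,\pi+1]$. It follows that (A1)--(A3) hold for all continuous inputs, with $m=2$ and $\lambda=\nu=1$.

If the medium ignores the nodes, each node dissents on a hypersurface. So the bound $D-1$ in Theorem~\ref{thm:N} is attained, and the bound in Theorem~\ref{thm:K} is exact up to the constant $K$.

In the next two examples, $\psi$ is a smooth scalar function with $\abs{\psi}\le1$. It vanishes on the left half-plane and equals $B\varphi$ near the point $x=1$, for a constant $B$.

\subsubsection{Small populations}

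Let the medium be $\dot v=-2v-\Psi$. Then (M) holds. Since $\psi$ vanishes near the stable response, we may take $\Lambda=0$, and Theorem~\ref{thm:N} applies.

Consider the equilibrium with one node at $x=1$, the others at $x=-1$, and $v=0$. Its eigenvalues are $-1$, $-2$ and those of
\[
\begin{bmatrix}1&1\\-B/N&-2\end{bmatrix}.
\]
It is exponentially stable when $N<B/2$. So synchronization fails on an open set for $2\le N<B/2$, and the threshold $N^*$ cannot be removed.

\subsubsection{Equal rates}

Take $B=1$ and give the medium a clock:
\[
\dot v=\alpha(\mathrm{Re}\,\zeta)\,v-16v^3-\Psi,\qquad \dot\zeta=i\omega\zeta,\qquad\dot\omega=0,
\]
on $Z=\{\abs{v}\le\frac12,\ \abs{\zeta}\le1,\ 0\le\omega\le1\}$. The smooth function $\alpha\le1$ equals $1$ on $[\frac12,1]$ and $-4$ on $[-1,0]$. Again (M) holds. Perturbations of the clock grow at most linearly, and $\psi$ vanishes near the stable response. So the synchronized regime has growth rate at most $\Lambda=1=\nu$.

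Fix any $N\ge2$, and let $\abs{\zeta}=\frac34$ and $\omega>0$. Linearize in $(x_1,\ldots,x_N,v)$ about $x_1=1$, $x_2=\cdots=x_N=-1$, $v=0$. The system is block triangular. All blocks are stable except possibly
\[
\dot\varphi_1=\varphi_1+N^{-1/2}\tilde v,\qquad \dot{\tilde v}=\alpha\tilde v-N^{-1/2}\varphi_1,\qquad\text{where }\tilde v=\sqrt N\,v .
\]
This block has period $2\pi/\omega$. Its monodromy has determinant less than $1$, because the mean of $\alpha$ is at most $-\frac32$.

The clockwise angle $\vartheta$ of $(\varphi_1,\tilde v)$ satisfies
\[
\dot\vartheta=N^{-1/2}+(\alpha-1)\sin\vartheta\cos\vartheta .
\]
It cannot cross a multiple of $\pi/2$ downwards. It increases at the rate $N^{-1/2}$ during a fixed fraction of each period. The mean rotation per period is therefore continuous in $\omega$ and tends to infinity as $\omega\to0$. It is a multiple of $\pi$ whenever the multipliers are real. So for some $\omega\in(0,1)$ they are complex conjugate, and then their modulus is less than $1$.

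This stability persists for nearby initial values of $\zeta$ and $\omega$. Thus, for \emph{every} $N\geq2$, one node dissents on an open set of initial conditions. The inequality $\Lambda<\nu$ cannot be relaxed to $\Lambda\le\nu$.

\subsubsection{Unbounded gain}

Let $1\le k<N$ and put $\varrho_i=r_i^2$. Near $x=1$ we have $\dot\varrho_i=2\varrho_i(1-\varrho_i)$ and $\dot\varphi_i=\varphi_i+\varrho_iv$. When $\varrho_1,\ldots,\varrho_k$ are distinct, we can write $\varphi_i=\sum_{j=1}^ka_j\varrho_i^j$ for $i\le k$. Differentiation gives
\[
\dot a_j=(1-2j)a_j+2(j-1)a_{j-1}+2k\gamma_j(\varrho)a_k+\delta_{j1}v,
\]
where the polynomials $\gamma_j$ are defined by $\varrho_i^{k+1}=\sum_{j=1}^k\gamma_j(\varrho)\varrho_i^j$ for all $i\le k$.

Regard $\dot v$ as a control. The chain $v\to a_1\to\cdots\to a_k$ is controllable at $\varrho=(1,\ldots,1)$. So some linear feedback in $(a,v)$ stabilizes it, with one quadratic Lyapunov function for all nearby $\varrho$.

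As a function of the node states, this feedback is singular where two of the $\varrho_i$ coincide. However, the quantities $e^{2t}(\varrho_i^{-1}-\varrho_j^{-1})$ are constant along trajectories. Multiply the feedback by a smooth cutoff that vanishes when one of them, with $i\neq j$, is too small, or when $(x_1,\ldots,x_k,v)$ is not close to $(1,\ldots,1,0)$. The cutoff can be chosen equal to $1$ along all trajectories from an open set on which $(a,v)$ is small.

The result is a smooth scalar medium of the form (\ref{net}), with $\Psi$ the identity. It holds $k$ nodes on the saddle from an open set of initial conditions, while the others follow the stable response. Since $k<N$ is arbitrary, smoothness of the medium alone gives no bound on the number of dissenters. The derivative bounds in (S) cannot simply be omitted.

\section{Concluding remarks}

Contraction of the nodes can be replaced by almost contraction in the quorum-sensing theorem. With bounded derivatives, the cost is a null set of initial conditions and at most $K$ dissenting nodes. For large mean-field populations satisfying (A3) and $\Lambda<\nu$, only the null set remains.

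The constant $K$ is crude and will be very large in practice, and so will the threshold $N^*$ given by the proof. We do not know their optimal values. The results also leave out inputs for which a node has a neutral response, such as a limit cycle under a constant input.

\appendix

\section{Proofs}

The first lemma is the estimate (\ref{sample}). We use the notation of the proof of Theorem~\ref{thm:K}, with $\lambda=1$ and $a=\kappa+2$.

\begin{Lemma}\label{lem:sample}
Fix a piece $E$ and an integer $b>a$. There is $\tau_0$ such that the following holds for $\tau\ge\tau_0$, along every trajectory starting in $E$. If a perturbation satisfies $\abs{\Pi\Delta_j}\le r$ for $a\le j\le b$, then it satisfies (\ref{sample}).
\end{Lemma}

\begin{proof}
We first show that, for a constant $M$ depending only on $E$ and the network,
\begin{equation}\label{decouple}
\tfrac{d}{dt}\Gamma\Delta=A(t)\Gamma\Delta+h(t),\qquad\abs{h(t)}\le Me^{-t}\abs{\Delta(t)}\qquad(t\ge R).
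\end{equation}
Let node $i$ have leader $i_0$, and put $\epsilon=x_i-x_{i_0}$. Then $\dot\epsilon=\bar A(Y,t)\epsilon$, where
\[
\bar A(Y,t)=\int_0^1\partial_xf\left(x_{i_0}+s(x_i-x_{i_0}),z,t\right)ds .
\]
For a second trajectory $Y'$ starting in $E$,
\[
\tfrac{d}{dt}(\epsilon'-\epsilon)=\bar A(Y,t)(\epsilon'-\epsilon)+\left(\bar A(Y',t)-\bar A(Y,t)\right)\epsilon' .
\]
By (S), $\bar A$ is Lipschitz in $Y$. By (\ref{piece}), $\bar A(Y,t)$ is within $O(e^{-t})$ of the corresponding block of $A(t)$, and $\abs{\epsilon'}\le2Re^{-t}$. This proves (\ref{decouple}) for differences.

For a variational solution, the derivatives of $f$ at $(x_i,z)$ and at $(x_{i_0},z)$ are both within $O(e^{-t})$ of those at $(y^z_{\ell(i)},z)$. Subtracting the equations for $\Delta x_i$ and $\Delta x_{i_0}$ cancels the terms in $\Delta z$ up to that order. This again gives (\ref{decouple}).

Now let $a\tau\ge R$. We may assume $r>0$, since the case $r=0$ follows by a limit. For $a\le i<b$ and $s\in[i\tau,(i+1)\tau]$,
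\[
\abs{h(s)}\le Me^{-s}\theta^{-\kappa}\left(\abs{\Gamma\Delta_i}+r\right),\qquad e^{-\abs{j\tau-s}}\le\theta^{\abs{i-j}-1}.
\]
The integral of $e^{-s}$ over this interval is at most $\theta^a=\theta^{\kappa+2}$. Let $\omega_j$ denote the expression in parentheses in (\ref{sample}). Applying (\ref{green}) on $[a\tau,b\tau]$ gives
\[
\abs{\Gamma\Delta_j}\le C\omega_j+CM\theta\sum_{i=a}^{b-1}\theta^{\abs{i-j}}\left(\abs{\Gamma\Delta_i}+r\right).
\]
Comparing the three terms of $\omega_i$ with those of $\omega_j$ shows that $\theta^{\abs{i-j}}\omega_i\le\omega_j$. Also $r\le\omega_i$. So $S=\max_j\abs{\Gamma\Delta_j}/\omega_j$ satisfies
\[
S\le C+CM\theta b\,(S+1).
\]
For large $\tau$ we have $CM\theta b\le\frac12$, and then $S\le2C+1$. Hence $\abs{\Delta_j}\le\abs{\Gamma\Delta_j}+r\le4C\omega_j$.
\end{proof}

The second lemma is classical \citep[Lecture 7]{Cop78}. We include a proof because the uniformity of the constants matters here.

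\begin{Lemma}\label{lem:form}
Let $A(t)$ be continuous on a closed interval, with $\norm{A}\le L$ and $QA+A^TQ\preceq-I$ for a symmetric matrix $Q$. Then $\dot\xi=A\xi$ has a dichotomy with $\lambda=\nu=1/(2\norm{Q})$ and a constant depending only on $L$ and $\norm{Q}$. The rank of $P^u$ is the number of negative eigenvalues of $Q$.
\end{Lemma}

\begin{proof}
The inequality forces $Q$ to be nonsingular. Extend $A$ to $\R$ by constants, and put $V=\xi^TQ\xi$. Along solutions, $\dot V\le-\abs{\xi}^2\le-2\lambda\abs{V}$.

Solutions lying in the positive spectral subspace of $Q$ at time $T$ have $V\ge0$ before $T$. A subsequential limit as $T\to\infty$ is a space $\mathcal S$ of solutions, of the same dimension, with $V\ge0$ on $\R$. In the same way, the negative spectral subspace and $T\to-\infty$ give a space $\mathcal U$ with $V\le0$ on $\R$. Integrating the inequality for $\dot V$, we get
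\[
V(t)\ge\int_t^\infty\abs{\xi}^2\ge\frac{\abs{\xi(t)}^2}{2L}\ \text{ on }\mathcal S,\qquad
-V(t)\ge\int_{-\infty}^t\abs{\xi}^2\ge\frac{\abs{\xi(t)}^2}{2L}\ \text{ on }\mathcal U .
\]
So the two spaces are complementary, the angle between them is bounded below, and $\abs{V}$ is comparable to $\abs{\xi}^2$ on each. The inequality $\dot V\le-2\lambda\abs{V}$ now gives forward decay on $\mathcal S$ and backward decay on $\mathcal U$, at rate $\lambda$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop}}

Given $v\in\V$, for each $\ell$ choose as $y_\ell^v$ a solution that eventually stays in $U_\ell$, if there is one. Take $t_v$ so large that from then on $v$ lies in $Z_0$ and each response lies in its set. We work in the chart of $U_\ell$. By compactness this changes lengths by bounded factors only. Lemma~\ref{lem:form} gives (A2).

Take two solutions that stay in $U_\ell$, with inputs $v$ and $v'$ in $Z_0$. Their difference satisfies
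\[
\dot\xi=\bar A(t)\xi+O(\abs{v-v'}),
\]
where $\bar A$ is the average of $J$ over the segment joining them. By convexity, Lemma~\ref{lem:form} applies to $\bar A$. The difference $\xi$ is bounded because $U_\ell$ is compact.

For $v=v'$, letting $t_2\to\infty$ in (\ref{green}) gives $\abs{\xi(t)}=O(e^{-\lambda t})$. Together with the first hypothesis, this is (A1). If instead $\abs{v-v'}\le\eta$ on $[t-T_0,t+T_0]$, then (\ref{green}) on that interval gives $\abs{\xi(t)}=O(e^{-\lambda T_0}+\eta)$, uniformly in $v$, $v'$ and $t$. This is (A3). \qed

\end{document}
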